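\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title{Polylogarithmic convergence of the two-step Bayesian lasso from any starting value in high-dimensional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-step Gibbs sampler for the Bayesian lasso was designed for regressions in which the number of covariates $p$ exceeds the sample size $n$, and it is observed to mix very quickly there. The known guarantees are much weaker. The original geometric ergodicity bound calls for exponentially many iterations, and the best later bound calls for about $p^2(n+p)^3$. We prove that a number of iterations polylogarithmic in $np$ suffices, with high probability over responses drawn from the model. No warm start is needed: the bound holds for all starting values at once, and the starting value enters only through an additive double logarithm, which cannot be removed. The only requirement on the design is that each covariate be approximately reproducible from the others. This covers correlated Gaussian designs with $p\ge 2n$ for all but exponentially small penalties, every design with small ridge leverage scores, and every design when the penalty is at least of order $\sqrt n$. The proof establishes a transport--entropy inequality for the posterior and converts it into contraction of relative entropy for the sampler.
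\end{abstract}

\section{Introduction}

The Bayesian lasso of \citet{park2008} adds uncertainty quantification to the lasso of \citet{tibshirani1996} by treating the $\ell_1$ penalty as a Laplace prior. Its posterior is explored by Gibbs sampling, so its usefulness in high dimensions depends on how the required number of iterations grows with the sample size $n$ and the number of covariates $p$.

The original three-step sampler is geometrically ergodic \citep{khare2013}, but it slows down as $p/n$ grows \citep{rs2015}. \citet{rskz2015} therefore proposed drawing the coefficients and the residual variance together. In their experiments the autocorrelation of this two-step sampler stays away from one as $p$ increases. Their main theorem bounds the total variation distance to the posterior from any starting value. As they point out, however, the rate in that bound exceeds $1-\exp(-np^{3/2}/\sqrt{32})$.

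The strongest subsequent result that we know of is due to \citet{lee2024}. With a proper prior on the variance and for all data of polynomial size, they obtain a mixing time of order $p^2(p\log p+n\log n)^2$ from a warm start, and of order $p^2(p\log p+n\log n)^3$ from a specially constructed initial distribution. \citet{cui2025} give polynomial bounds for lasso models with other likelihoods. Both papers use conductance. Bounds obtained in this way, or from any spectral gap, are multiplied by the logarithm of an initial density ratio, and that logarithm typically grows at least linearly with the dimension. A better spectral gap would therefore not explain fast convergence from the starting values used in practice. Contraction of relative entropy does not have this defect. It is known for Gibbs samplers with strongly log-concave targets \citep{alz2024} and for probit regression with a normal prior \citep{az2026}. When $p\ge n$, however, the lasso posterior is neither smooth nor strongly log-concave.

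In this paper we show that the two-step sampler converges in polylogarithmically many iterations from a cold start. For instance, take a Gaussian design with $p\ge2n$, any penalty $\lambda\ge e^{-p}$, and a response drawn from the model. With probability $1-O(1/p)$, the chain started at any $(\beta_0,\sigma_0^2)$ is within total variation distance $\varepsilon\le1/2$ of the posterior after
\begin{equation}\label{headline}
\log_2\log_2\left(2+\lambda^2\|\beta_0\|^2/\sigma_0^2\right)+O\left\{(\log p)^{18}\log(1/\varepsilon)\right\}
\end{equation}
iterations. Unlike the bounds above, ours excludes a set of responses of small probability, and we show that some such exclusion is unavoidable. We have not optimized the exponent. The result describes the order of growth and is not meant as a numerical prescription for burn-in.

The proof has two parts. The first is a transport--entropy inequality for the posterior, similar to that of \citet{talagrand1996} for the Laplace prior. The closest result of this kind that we know is the Poincar\'e inequality of \citet{barthe2019}, which applies to \emph{even} log-concave perturbations of the prior. The posterior is not even. Instead we show that the coefficients whose signs remain uncertain supply curvature in every direction that the likelihood leaves flat, and that they continue to do so far into the tails. The second part splits the update of the latent scales into two stages, which isolates the very small scales that freeze a coefficient near zero.

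Several tools are borrowed. We use the shifted chain rule of \citet{altschuler2023}, and we follow \citet{alz2024} in applying a triangular transport map to a random set of coordinates. Adding an artificial Gaussian observation is the basic step of stochastic localization \citep{eldan2013}, and using coordinatewise inequalities inside Bochner's formula goes back to \citet{helffer1998}.

Section~\ref{sec:model} describes the model and the sampler, and Section~\ref{sec:design} introduces the condition on the design. Section~\ref{sec:theory} states the main theorem and derives it from three lemmas. All remaining proofs are in the Supplementary Material.

\section{The Bayesian lasso and the two-step sampler}\label{sec:model}

Let $n\ge3$, and let $X$ be an $n\times p$ matrix whose columns $X_j$ have mean zero and satisfy $\|X_j\|^2=n$, where $\|\cdot\|$ is the Euclidean norm. For a penalty $\lambda>0$, the model is
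\begin{equation}\label{model}
Y\mid\mu,\beta,\sigma^2\sim N_n(\mu1_n+X\beta,\sigma^2I),\qquad
\beta\mid\sigma^2,\tau\sim N_p(0,\sigma^2\lambda^{-2}D_\tau).
\end{equation}
Here $D_\tau=\diag(\tau_1,\dots,\tau_p)$, and the $\tau_j$ are independent exponential variables with mean $2$. (They are the usual latent scales multiplied by $\lambda^2$.) As in \citet{rskz2015}, the prior on $(\mu,\sigma^2)$ is $1/\sigma^2$. We say that $Y$ is \emph{drawn from the model} if $\tau$, $\beta$ and $Y$ are generated in this way for some fixed values of $\mu$ and $\sigma^2$.

It is convenient to remove the scale. Put $m=n-1$ and identify the orthogonal complement of $1_n$ with $\reals^m$. Let $\tilde Y$ be the centered response, and define
\[
Z=X/\lambda\in\reals^{m\times p},\qquad u=\tilde Y/\|\tilde Y\|,\qquad \rho=\|\tilde Y\|/\sigma,\qquad \phi=\lambda\beta/\sigma .
\]
The posterior becomes
\begin{equation}\label{posterior}
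\pi(\rho,\phi)\propto\rho^{m-1}\exp\left(-\tfrac12\|\rho u-Z\phi\|^2-\|\phi\|_1\right),
\end{equation}
which is log-concave \citep{park2008,lee2024}. Suppose that $\phi$ has independent standard Laplace coordinates and that $y\mid\phi\sim N_m(Z\phi,I)$. Polar coordinates show that \eqref{posterior} is the conditional law of $(\|y\|,\phi)$ given $y/\|y\|=u$. If $Y$ is drawn from the model, then $u$ has the law of $y/\|y\|$.

For $\Lambda>0$ and $a\ge0$, let
\[
q_\Lambda(\omega\mid a)=\Lambda(2\pi\omega^3)^{-1/2}\exp\left\{\Lambda a-a^2\omega/2-\Lambda^2/(2\omega)\right\},\qquad\omega>0,
\]
be the inverse Gaussian density with mean $\Lambda/a$. Write $A_\tau=Z^\T Z+D_\tau^{-1}$ and $M_\tau=I+ZD_\tau Z^\T$. One iteration of the two-step sampler draws
\begin{equation}\label{sampler}
\begin{gathered}
1/\tau_j\mid\rho,\phi\sim q_1(\,\cdot\mid|\phi_j|)\quad\text{independently over }j,\\
\rho^2\mid\tau\sim\chi^2_m/(u^\T M_\tau^{-1}u),\qquad
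\phi\mid\rho,\tau\sim N_p(\rho A_\tau^{-1}Z^\T u,A_\tau^{-1}).
\end{gathered}
\end{equation}
We write $P$ for this kernel, which is reversible with respect to $\pi$. In the first step, $\tau_j$ is distributed as the sum of a $\chi^2_1$ variable and an independent nonnegative variable whose mean and variance both equal $|\phi_j|$. This is a standard property of the reciprocal inverse Gaussian distribution.

\section{Designs with redundant covariates}\label{sec:design}

Let $\kappa\ge2$ and $L\ge1$. Form $R\subseteq\{1,\dots,p\}$ by deleting each index independently with probability $1/\kappa$, and let $X_R$ consist of the remaining columns. We call $(X,\lambda)$ \emph{$(\kappa,L)$-redundant} if, with probability at least $1-e^{-L}$ over $R$,
\begin{equation}\label{redundant}
\max_{1\le j\le p}X_j^\T(\lambda^2I+X_RX_R^\T)^{-1}X_j\le\kappa .
\end{equation}
The $j$th quadratic form equals $\min_c\{\|c\|^2+\lambda^{-2}\|X_j-X_Rc\|^2\}$. The condition thus asks that each covariate have a good ridge approximation by the others, even after a few of them are discarded. It does not involve the response, and it places no upper limit on multicollinearity. The next lemma gives three situations in which it holds.

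\begin{lem}\label{lem:design}
\begin{enumerate}
\item[(a)] Every $(X,\lambda)$ is $(\kappa,L)$-redundant with $\kappa=\max\{2,n/\lambda^2\}$, for every $L$.
\item[(b)] If $L\ge\log n$ and $X_j^\T(\lambda^2I+XX^\T)^{-1}X_j\le1/(32L)$ for all $j$, then $(X,\lambda)$ is $(2,L)$-redundant.
\item[(c)] Let $p\ge2n$. Let $X$ be obtained by centering and standardizing a matrix with independent $N_p(0,\Gamma)$ rows, where $\Gamma$ is a correlation matrix and $\Gamma\succeq\gamma I$ for some $\gamma>0$. With probability at least $1-Ce^{L-p/800}$, where $C$ is universal, $(X,\lambda)$ is $(400/\gamma,L)$-redundant for all $\lambda>0$.
\end{enumerate}
\end{lem}

\begin{rem}
The ridge leverage scores in (b) sum to at most $n$. Hence (b) applies whenever $p$ is a large multiple of $nL$ and no score is much larger than their average. Part (c) includes equicorrelated covariates.
\end{rem}

\section{Theoretical Properties}\label{sec:theory}

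Let $F_k(\sigma_0^2,\beta_0)$ be the law of the $k$th iterate of the two-step sampler started at $(\beta_0,\sigma_0^2)$, and let $F$ be the posterior. Our main result is the following.

\begin{thm}\label{thm:main}
There are universal constants $C_0$ and $C$ with the following property. Suppose that $(X,\lambda)$ is $(\kappa,L)$-redundant, where $L$ is an integer and
\begin{equation}\label{Lcond}
L\ge C_0\log\{\kappa np\log(e+1/\lambda)\}.
\end{equation}
Let $Y$ be drawn from the model. Then, with probability at least $1-e^{-L/5}$,
\[
d_{\mathrm{TV}}\left[F_k(\sigma_0^2,\beta_0),F\right]\le2^{-\lfloor(k-k_0)/k_1\rfloor}
\]
simultaneously for all $(\beta_0,\sigma_0^2)$ and all $k\ge1$, where
\[
k_0=\left\lceil\log_2\log_2\left(2+\lambda^2\|\beta_0\|^2/\sigma_0^2\right)\right\rceil,\qquad k_1=\lceil C\kappa^8L^{18}\rceil .
\]
On the same event, the spectral gap of $P$ is at least $1-2^{-1/k_1}$.
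\end{thm}

The starting value may depend on the data, so the lasso estimate is allowed. Combining the theorem with Lemma~\ref{lem:design}(c), for fixed $\gamma$, gives \eqref{headline}. Combining it with Lemma~\ref{lem:design}(a) gives $k_1=O\{(\log np)^{18}\}$ for every design when $\lambda\ge\sqrt n$.

From now on we assume the hypotheses of the theorem. The letter $C$ denotes universal constants that may change from line to line and do not depend on $C_0$. We choose $C_0$ last. By \eqref{Lcond}, we may then assume that $L$ is large and that each of the finitely many products of powers of $C$, $\kappa$, $n$, $p$, $L$ and $\log(e+1/\lambda)$ that we encounter is at most $e^{L/10}$.

Write $\KL(\nu,\pi)=\int\log(d\nu/d\pi)\,d\nu$. Call a law $\nu$ of $(\rho,\phi)$ \emph{admissible} if it has a positive density and $\KL(\nu,\pi)<\infty$. If $\nu$ is admissible, then so is $\nu P$. Define the cost
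\[
c(\phi,\phi')=\sum_{j=1}^p\frac{(\phi_j-\phi_j')^2}{\max\{1,|\phi_j|\}} .
\]
The proof rests on three lemmas. The first concerns the posterior alone, and it is the only one that requires a typical response.

\begin{lem}\label{lem:transport}
With probability at least $1-e^{-L/5}$ over $Y$, the following holds for every admissible $\nu$. There is a coupling $(\phi,\phi')$ of the $\phi$-marginals $\nu_\phi$ and $\pi_\phi$ such that
\[
\Ex\,c(\phi,\phi')\le C\kappa^6L^{17}\{\KL(\nu,\pi)+e^{-L/5}\},
\]
and such that, for $0\le t<1$, the law $\nu_t$ of $(1-t)\phi+t\phi'$ satisfies $\KL(\nu_t,\pi_\phi)\le(1-t)\KL(\nu,\pi)$.
\end{lem}

The second lemma compares the sampler with a better behaved kernel.

\begin{lem}\label{lem:stages}
There is a Markov kernel $K$ with input $\phi$ such that, for every response with $\tilde Y\neq0$,
\begin{enumerate}
\item[(a)] $\KL\{K(\phi,\cdot),K(\phi',\cdot)\}\le2\kappa\,c(\phi,\phi')$ whenever $\phi$ has no zero coordinate;
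\item[(b)] for every admissible $\nu$,
\[
\KL(\nu,\pi)-\KL(\nu P,\pi)\ge\frac1{20\kappa}\left\{(1-e^{-L})\KL(\nu,\pi)-\KL(\nu K,\pi K)\right\}.
\]
\end{enumerate}
\end{lem}

The third lemma controls the starting value. It uses an affine function of the drift function of \citet{rskz2015}, but retains a square root that their argument linearizes.

\begin{lem}\label{lem:drift}
Let $V(\rho,\phi)=(\|\phi\|^2+p)/(4n^2p)$. For every state $\zeta=(\rho,\phi)$, we have $PV(\zeta)\le V(\zeta)^{1/2}$ and $\KL\{P(\zeta,\cdot),\pi\}\le e^LV(\zeta)^{1/2}$.
\end{lem}

We also need the shifted chain rule \citep[Theorem~3.1]{altschuler2023}. For a kernel $K$, laws $\nu,\nu',\pi$ on its input space, and any coupling $(\zeta,\zeta')$ of $\nu$ and $\nu'$, it states that
\begin{equation}\label{shift}
\KL(\nu K,\pi K)\le\KL(\nu',\pi)+\Ex\KL\{K(\zeta,\cdot),K(\zeta',\cdot)\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
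Work on the event of Lemma~\ref{lem:transport}. Let $\mathcal K=C\kappa^6L^{17}\ge1$ be the constant there, and set $t=1/(4\kappa\mathcal K)$. Note that $c\{\phi,(1-t)\phi+t\phi'\}=t^2c(\phi,\phi')$. For admissible $\nu$, inequality \eqref{shift} with $\nu'=\nu_t$ and Lemma~\ref{lem:stages}(a) give
\begin{align*}
\KL(\nu K,\pi K)&\le(1-t)\KL(\nu,\pi)+2\kappa t^2\mathcal K\{\KL(\nu,\pi)+e^{-L/5}\}\\
&=(1-t/2)\KL(\nu,\pi)+(t/2)e^{-L/5}.
\end{align*}
Since $e^{-L}\le t/4$, Lemma~\ref{lem:stages}(b) yields
\begin{equation}\label{contract}
\KL(\nu P,\pi)\le(1-\alpha)\KL(\nu,\pi)+2\alpha e^{-L/5},\qquad\alpha=t/(80\kappa).
\end{equation}
Choose the constant in $k_1$ so that $k_1\ge1+2L/\alpha$, and put $Q=P^{k_1}$. By Lemma~\ref{lem:drift}, $P(\zeta,\cdot)$ is admissible, and iterating \eqref{contract} gives
\[
\KL\{Q(\zeta,\cdot),\pi\}\le e^{-L}V(\zeta)^{1/2}+2e^{-L/5}.
\]
Let $f=(1+V)^{1/4}$. As $L$ is large, Pinsker's inequality gives $d_{\mathrm{TV}}\{Q(\zeta,\cdot),\pi\}\le f(\zeta)/25$.

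We now turn this into a geometric bound. Jensen's inequality and Lemma~\ref{lem:drift} give $P^kV\le V^{2^{-k}}$. Since $\pi V$ is finite and $\pi V=\pi PV\le(\pi V)^{1/2}$, we have $\pi V\le1$. Also $QV\le\max\{1,V^{1/2}\}\le f^2$. Consequently both $Q(f^2)$ and $\pi(f^2)$ are at most $\sqrt2f$. For a signed measure $\mu$, write $\|\mu\|_f=\int f\,d|\mu|$. By the Cauchy--Schwarz inequality,
\[
\|Q(\zeta,\cdot)-\pi\|_f^2\le\frac{2f(\zeta)}{25}\cdot2\sqrt2f(\zeta)\le\frac{f(\zeta)^2}4 .
\]
If $\mu$ has total mass zero, then $\mu Q=\int\{Q(\zeta,\cdot)-\pi\}\,\mu(d\zeta)$, and so $\|\mu Q\|_f\le\|\mu\|_f/2$. Therefore
\begin{equation}\label{weighted}
\|Q^i(\zeta,\cdot)-\pi\|_f\le2^{-i}f(\zeta),\qquad i\ge1.
\end{equation}
At the starting state, $V\le2+\lambda^2\|\beta_0\|^2/\sigma_0^2$. Hence $P^{k_0}V\le2$ and $P^{k_0}f\le2$ there. Integrating \eqref{weighted} against the law of iterate $k_0$ shows that the total variation distance at time $k_0+ik_1$ is at most $2^{-i}$. This distance is at most one and is nonincreasing in time, which proves the stated bound.

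Finally, let $h$ be bounded with $\pi h=0$. By \eqref{weighted}, $\langle h,P^{2ik_1}h\rangle_\pi=O(4^{-i})$. The spectral measure of $h$ is therefore supported in $[-2^{-1/k_1},2^{-1/k_1}]$. Such $h$ are dense among the mean-zero functions in $L^2(\pi)$, and the bound on the gap follows.
\end{proof}

Neither the double logarithm nor the exceptional set of responses can be removed from Theorem~\ref{thm:main}.

\begin{thm}\label{thm:limits}
\begin{enumerate}
\item[(a)] Fix $\lambda$ and a data set with $p\ge n$ and $\tilde Y\ne0$. For every $k$ there is a starting value with $k_0\le2k+O(1)$ and $d_{\mathrm{TV}}[F_k(\sigma_0^2,\beta_0),F]\ge1/2$.
\item[(b)] Let $p=2$, $\lambda^2=n$ and $X_1=X_2=\tilde Y$. Then $(X,\lambda)$ is $(2,L)$-redundant for every $L$, but the spectral gap of $P$ is at most $6/n$.
\end{enumerate}
\end{thm}

We do not know whether the dependence on $\kappa$ is necessary. In particular, Theorem~\ref{thm:main} does not give a polylogarithmic bound for a generic design with $n>p$ and fixed $\lambda$.

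\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Material}

Section~\ref{sec:kr} records what we need about triangular couplings, and Section~\ref{sec:stages} proves Lemma~\ref{lem:stages}. Section~\ref{sec:curv} establishes the curvature estimates from which Lemma~\ref{lem:transport} is derived in Section~\ref{sec:transport}. Section~\ref{sec:rest} proves Lemmas~\ref{lem:design} and~\ref{lem:drift} and Theorem~\ref{thm:limits}. For a convex function $U$, we write
\[
\mathcal B_U(\zeta,\zeta')=U(\zeta)-U(\zeta')-\nabla U(\zeta')^\T(\zeta-\zeta')\ge0
\]
wherever the gradient exists.

\section{Triangular couplings}\label{sec:kr}

In this section $\pi=e^{-U}$ is any probability density on a product of $d$ open intervals, with $U$ finite and convex. Let $\nu$ be a positive density on the same set with $\KL(\nu,\pi)<\infty$. The Knothe--Rosenblatt map $\mathcal T$ sends $\nu$ to $\pi$ by matching conditional quantiles one coordinate at a time \citep[see][]{bogachev2005}. Its $j$th component depends only on $\zeta_1,\dots,\zeta_j$. As a function of $\zeta_j$ it is an increasing, locally absolutely continuous bijection, and almost everywhere
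\begin{equation}\label{jacobian}
\textstyle\sum_j\log\partial_j\mathcal T_j(\zeta)=\log\nu(\zeta)+U\{\mathcal T(\zeta)\}.
\end{equation}
For $\zeta\sim\nu$ and $\zeta'=\mathcal T(\zeta)$, we call $(\zeta,\zeta')$ the \emph{triangular coupling}. Its restriction to an initial block of coordinates is the triangular coupling of the corresponding marginals.

Part (a) of the next lemma adapts the argument of \citet{alz2024}. Part (b) is the triangular form of displacement convexity \citep{mccann1997} and of the above-tangent inequality \citep{cordero2002}.

\begin{lem}\label{lem:kr}
For $\mathbf t\in[0,1)^d$, let $\zeta^{\mathbf t}_j=(1-t_j)\zeta_j+t_j\zeta_j'$, and let $\nu_{\mathbf t}$ be the law of $\zeta^{\mathbf t}$.
\begin{enumerate}
\item[(a)] Let $\mathbf t$ be random, finitely valued and independent of $\zeta$, with $\Ex t_j=\bar t$ for all $j$. Suppose that
$\Delta=(1-\bar t)U(\zeta)+\bar tU(\zeta')-\Ex_{\mathbf t}U(\zeta^{\mathbf t})\ge0$. Then
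\[
\Ex_{\mathbf t}\KL(\nu_{\mathbf t},\pi)+\Ex\Delta\le(1-\bar t)\KL(\nu,\pi).
\]
\item[(b)] If $\mathbf t=(t,\dots,t)$, then $\KL(\nu_{\mathbf t},\pi)\le(1-t)\KL(\nu,\pi)$. Moreover, $\Ex\mathcal B_U(\zeta,\zeta')\le\KL(\nu,\pi)$.
\end{enumerate}
\end{lem}

\begin{proof}
The map $\zeta\mapsto\zeta^{\mathbf t}$ is an increasing triangular bijection. Changing variables one coordinate at a time and using concavity of the logarithm, we get
\[
\log\nu_{\mathbf t}(\zeta^{\mathbf t})=\log\nu(\zeta)-\sum_j\log(1-t_j+t_j\partial_j\mathcal T_j)\le\log\nu(\zeta)-\sum_jt_j\log\partial_j\mathcal T_j .
\]
Add $U(\zeta^{\mathbf t})$, average over $\mathbf t$, and use \eqref{jacobian}. This gives
\[
\Ex_{\mathbf t}\log(\nu_{\mathbf t}/\pi)(\zeta^{\mathbf t})+\Delta\le(1-\bar t)\log(\nu/\pi)(\zeta).
\]
Every term has an integrable negative part, so taking expectations proves (a). For $\mathbf t=(t,\dots,t)$, convexity gives $\Delta\ge0$. This proves the first claim in (b) and shows that $\Ex\Delta/(1-t)\le\KL(\nu,\pi)$. Almost surely $U$ is differentiable at $\zeta'$, and then $\Delta/(1-t)\to\mathcal B_U(\zeta,\zeta')$ as $t\to1$. Fatou's lemma gives the second claim.
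\end{proof}

\section{Splitting the update of the latent scales}\label{sec:stages}

\begin{proof}[Proof of Lemma~\ref{lem:stages}]
Since $q_\Lambda(\cdot\mid a)$ has mean $\Lambda/a$, we have for every $\Lambda>0$, $a>0$ and $a'\ge0$ that
\begin{equation}\label{klig}
\KL\{q_\Lambda(\cdot\mid a),q_\Lambda(\cdot\mid a')\}=\Lambda(a-a')^2/(2a).
\end{equation}

\emph{The first stage.} From here on let $\Lambda=2\kappa$. Set $r(\omega)=0$ for $\omega\le\kappa^2$, and otherwise set
\[
r(\omega)=\left(\frac{\omega}{\omega-\kappa^2}\right)^{3/2}\exp\left\{\frac1{2\omega}-\frac{\Lambda^2}{2(\omega-\kappa^2)}\right\}\le\exp\left\{\frac{3\kappa^2+1-\Lambda^2}{2(\omega-\kappa^2)}\right\}\le1 .
\]
Direct substitution shows that
\begin{equation}\label{split}
r(\omega)q_1(\omega\mid a)=b(a)\,q_\Lambda(\omega-\kappa^2\mid a),\qquad b(a)=\Lambda^{-1}e^{-(\Lambda-1)a-\kappa^2a^2/2}.
\end{equation}
Given $\phi$, draw $\omega_j=1/\tau_j$ as in \eqref{sampler}, and place each $j$ in a set $S$ independently with probability $r(\omega_j)$. Let $K(\phi,\cdot)$ be the law of $J=(S,\omega_{S^c})$. By \eqref{split}, $\Pb(j\in S\mid\phi)=b(|\phi_j|)$. Given $(\phi,J)$, the variables $\omega_j-\kappa^2$ for $j\in S$ are independent with densities $q_\Lambda(\cdot\mid|\phi_j|)$.

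Let $a=|\phi_j|$ and $a'=|\phi_j'|$. The function $r$ does not depend on $\phi$. Hence the chain rule and \eqref{klig} show that coordinate $j$ contributes
\[
\frac{(a-a')^2}{2a}-b(a)\frac{\Lambda(a-a')^2}{2a}=\frac{1-\Lambda b(a)}{2a}(a-a')^2
\]
to the divergence in (a). Now $1-\Lambda b(a)\le\min\{1,\Lambda a+\Lambda^2a^2/8\}\le\min\{1,2\Lambda a\}$. The contribution is therefore at most $\Lambda(a-a')^2/\max\{1,a\}$, which proves (a).

\emph{The posterior after the first stage.} Let $R=\{j\notin S:\omega_j\le\Lambda^2\}$, and call $J$ \emph{good} if $R$ satisfies \eqref{redundant}. Given $\phi$, the events $\{j\notin R\}$ are independent, and each has probability at most $\Lambda^{-1}+\Pb(\chi_1^2<\Lambda^{-2})\le1/\kappa$. Condition \eqref{redundant} is preserved when $R$ is enlarged. Thus
\begin{equation}\label{good}
\Pb(J\text{ is not good}\mid\rho,\phi)\le e^{-L}\qquad\text{for all }(\rho,\phi).
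\end{equation}
Let $\nu_J$ and $\pi_J$ be the conditional laws of $(\rho,\phi)$ given $J$ when the input has law $\nu$ and $\pi$, respectively. Let $\bar\nu$ and $\bar\pi$ be their $\phi_S$-marginals. Under $\pi_J$, the factor $e^{-|\phi_j|}$ in \eqref{posterior} is replaced by $e^{-\omega_j\phi_j^2/2}$ for $j\notin S$, and by $e^{-|\phi_j|}b(|\phi_j|)$ for $j\in S$. Integrating out $\phi_{S^c}$ and $\rho$ gives
\[
\bar\pi(\phi_S)\propto\exp\Big\{-\Psi(\phi_S)-\sum_{j\in S}\big(\Lambda|\phi_j|+\kappa^2\phi_j^2/2\big)\Big\},
\]
where, with $M=I+\sum_{j\notin S}Z_jZ_j^\T/\omega_j$,
\[
e^{-\Psi(\phi_S)}=\int_0^\infty\rho^{m-1}\exp\left\{-\tfrac12(\rho u-Z_S\phi_S)^\T M^{-1}(\rho u-Z_S\phi_S)\right\}d\rho .
\]
The function $\Psi$ is convex by Pr\'ekopa's theorem, and its Hessian is $Z_S^\T M^{-1}Z_S$ minus a covariance matrix. Since $M\succeq\Lambda^{-2}(I+Z_RZ_R^\T)$, we have $\partial_j^2\Psi\le\kappa\Lambda^2$ for all $j\in S$ when $J$ is good.

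\emph{The second stage.} Fix a good $J$, and let $K'$ be the kernel from $\phi_S$ to $\omega_S$. We claim that
\begin{equation}\label{stage2}
\KL(\bar\nu K',\bar\pi K')\le\{1-1/(20\kappa)\}\KL(\bar\nu,\bar\pi).
\end{equation}
We may assume that $S$ is nonempty and that the right side is finite. For $\tilde a=(a^2+\Lambda^{-2})^{1/2}$, we have
\[
q_\Lambda(\omega\mid a)/q_\Lambda(\omega\mid\tilde a)\ge e^{\Lambda(a-\tilde a)}\ge e^{-1}.
\]
So $q_\Lambda(\cdot\mid a)$ is a mixture in which $q_\Lambda(\cdot\mid\tilde a)$ has weight $e^{-1}$. Let $\iota_j$, $j\in S$, be independent Bernoulli$(e^{-1})$ variables. Define a product kernel $K_\iota$ whose $j$th output is a draw from $q_\Lambda\{\cdot\mid(\phi_j^2+\Lambda^{-2})^{1/2}\}$ if $\iota_j=1$, and is $\phi_j$ itself if $\iota_j=0$. The output of $K'$ can be simulated from $\iota$ and the output of $K_\iota$. Hence
\[
\KL(\bar\nu K',\bar\pi K')\le\Ex_\iota\KL(\bar\nu K_\iota,\bar\pi K_\iota).
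\]

Let $(\phi_S,\phi_S+h)$ be the triangular coupling of $\bar\nu$ and $\bar\pi$. We apply Lemma~\ref{lem:kr}(a) with $t_j=t\iota_j$, where $t=1/(7\kappa)$, so that $\bar t=t/e\ge1/(20\kappa)$. Replace the $t_j$ by their means one at a time. Since $\var(t_j)\le t\bar t$, this gives
\[
\Ex_{\mathbf t}\Psi(\phi_S^{\mathbf t})\le\Psi(\phi_S+\bar th)+\tfrac12t\bar t\kappa\Lambda^2\|h\|^2 .
\]
The separable part of the potential is $\kappa^2$-strongly convex. Together with the convexity of $\Psi$, this yields
\[
\Delta\ge\tfrac12\bar t\{(1-t)\kappa^2-t\kappa\Lambda^2\}\|h\|^2\ge\tfrac12t\bar t\Lambda^2\|h\|^2,
\]
where the last step uses $t(4\kappa+5)\le1$. The coordinates with $\iota_j=0$ are not moved, so \eqref{klig} gives
\[
\Ex_\iota\KL\{K_\iota(\phi_S,\cdot),K_\iota(\phi_S^{\mathbf t},\cdot)\}\le\Ex_\iota\sum_{j\in S}\tfrac12\iota_j\Lambda^2t^2h_j^2=\tfrac12t\bar t\Lambda^2\|h\|^2\le\Delta .
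\]
Now apply \eqref{shift} for each $\iota$, average, and use Lemma~\ref{lem:kr}(a). This proves \eqref{stage2}.

\emph{Combining the stages.} The next iterate is generated from $(J,\omega_S)$, which determines $\tau$. Use the chain rule, with \eqref{stage2} for good $J$ and the data processing inequality otherwise. We obtain
\[
\KL(\nu,\pi)-\KL(\nu P,\pi)\ge\frac1{20\kappa}\Ex_\nu\left[1_{\{J\text{ good}\}}\KL(\nu_J,\pi_J)\right].
\]
Without the indicator, the expectation equals $\KL(\nu,\pi)-\KL(\nu K,\pi K)$. Let $f=d\nu/d\pi$ and $\varphi(s)=s\log s-s+1\ge0$. By \eqref{good},
\begin{align*}
\Ex_\nu\left[1_{\{J\text{ not good}\}}\KL(\nu_J,\pi_J)\right]
&=\Ex_\pi\left[1_{\{J\text{ not good}\}}\{\varphi(f)-\varphi(\Ex_\pi[f\mid J])\}\right]\\
&\le e^{-L}\Ex_\pi\varphi(f)=e^{-L}\KL(\nu,\pi).
\end{align*}
This proves (b).
\end{proof}

\section{Curvature from uncertain signs}\label{sec:curv}

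Since $e^{-L}<1/\kappa$, for each $j$ some set $R$ not containing $j$ satisfies \eqref{redundant}. Hence there are vectors $v^j\in\reals^p$ with
\begin{equation}\label{vj}
v^j_j=1,\qquad\|v^j\|^2+\|Zv^j\|^2\le2\kappa .
\end{equation}
Put $T=C_1\kappa L^4$, where the universal constant $C_1\ge1$ is fixed in the proof of Lemma~\ref{lem:quad}. Let $B_0$ be any matrix with $0\preceq B_0\preceq Z^\T Z$, and set $B=B_0+I/T$. Let $\phi$ have independent standard Laplace coordinates, let $\epsilon\sim N_p(0,I)$ be independent of $\phi$, and let $e^{-\Phi}$ be the density of
\[
x=\phi+B^{-1/2}\epsilon .
\]
The function $\Phi$ is smooth and convex. Given $x$, the density of $\phi$ is proportional to $e^{-U}$, where $U(\phi)=\|\phi\|_1+\frac12(\phi-x)^\T B(\phi-x)$. Write $\Ex_x$ and $\cov_x$ for conditional moments and $s$ for the vector of signs of $\phi$. Define
\[
g=\Ex_xs,\qquad w_j=1-g_j^2,\qquad\Sigma=\cov_x(\phi),\qquad H=\nabla^2\Phi(x),
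\]
and let $d_j$ be twice the conditional density of $\phi_j$ at zero. Put $W=\diag(w)$ and $D=\diag(d)$. All of these are functions of $x$. The number $w_j$ is the conditional variance of the sign of $\phi_j$.

\begin{lem}\label{lem:smooth}
For all $x$ and $x'$ the following hold.
\begin{enumerate}
\item[(a)] $\nabla\Phi=g$, $\ d_j=H_{jj}+w_j$, $\ 0\preceq H\preceq D\preceq3\kappa I$, and $(B+D)^{-1}\preceq\Sigma$.
\item[(b)] $\sum_jw_j(x')^2\min\{(x_j-x_j')^2,1\}\le CT\,\mathcal B_\Phi(x,x')$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\nabla U=s+B(\phi-x)$ almost everywhere. Integration by parts gives
\begin{equation}\label{ibp}
\Ex_x\nabla U=0,\qquad\Ex_x[\phi\nabla U^\T]=I,\qquad\Ex_x[s\nabla U^\T]=D.
\end{equation}
Thus $\nabla\Phi=B(x-\Ex_x\phi)=g$. Differentiating both expressions for the gradient gives
\begin{equation}\label{hess}
H=B-B\Sigma B=\cov_x(s,B\phi)=D-\cov_x(s).
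\end{equation}
So $H\preceq D$ and $d_j=H_{jj}+w_j$. By \eqref{ibp}, $\cov_x(\nabla U)=B+D$. The joint covariance matrix of $(\phi,\nabla U)$ is positive semidefinite, whence $\Sigma\succeq(B+D)^{-1}$. Finally, $d_j=\Ex_x[s_j(v^j)^\T\nabla U]$, so \eqref{vj} gives
\[
d_j^2\le(v^j)^\T(B+D)v^j\le2\kappa(1+\max_id_i).
\]
It follows that $\max_id_i\le2\kappa+1\le3\kappa$.

(b) We first prove that
\begin{equation}\label{lower}
H\succeq W^2/(65T).
\end{equation}
Let $\ell$ be a smooth convex function equal to $|\cdot|$ outside $[-\varepsilon,\varepsilon]$. Replace each $|\phi_j|$ in $U$ by $\ell(\phi_j)$, call the result $U_\varepsilon$, and let $\Ex$ temporarily denote expectation under the density proportional to $e^{-U_\varepsilon}$. Since $\nabla^2U_\varepsilon\succeq I/T$, this law is a $\sqrt T$-Lipschitz image of a standard normal law \citep{caffarelli2000}. The Gaussian $L^1$ Poincar\'e inequality, which holds with constant $\sqrt{\pi/2}$ \citep{pisier1986}, then gives
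\[
\Ex|G-\Ex G|\le2\sqrt T\,\Ex\|\nabla G\|\qquad\text{for }G\in C_c^\infty .
\]

Fix $j$ and $f\in C_c^\infty$, and let $r_j=\min\{\Pb(\phi_j\ge\varepsilon),\Pb(\phi_j\le-\varepsilon)\}>0$. Each of the functions $G_\pm=f^2\{1\pm\ell'(\phi_j)\}/2$ is nonnegative and vanishes with probability at least $r_j$. Hence $\Ex|G_\pm-\Ex G_\pm|\ge2r_j\Ex G_\pm$. Adding the two resulting inequalities gives
\begin{align*}
r_j\Ex f^2&\le\sqrt T\,\Ex\{2|f|\|\nabla f\|+\ell''(\phi_j)f^2\}\\
&\le\frac{r_j}2\Ex f^2+\frac{2T}{r_j}\Ex\|\nabla f\|^2+\sqrt T\,\Ex\{\ell''(\phi_j)f^2\}.
\end{align*}
Therefore $\Ex\{\|\nabla f\|^2+\ell''(\phi_j)f^2\}\ge\Theta_{jj}\Ex f^2$, where $\Theta=\diag\{r_j^2/(4T)\}$.

Let $\mathcal L\psi=\tr\nabla^2\psi-\nabla U_\varepsilon^\T\nabla\psi$ for $\psi\in C_c^\infty$. Bochner's formula and the last inequality with $f=\partial_j\psi$ give
\[
\Ex(\mathcal L\psi)^2=\Ex\Big[\nabla\psi^\T B\nabla\psi+\sum_j\big\{\|\nabla\partial_j\psi\|^2+\ell''(\phi_j)(\partial_j\psi)^2\big\}\Big]\ge\Ex[\nabla\psi^\T(B+\Theta)\nabla\psi].
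\]
So for every $v\in\reals^p$,
\[
\{\Ex(v^\T\phi\,\mathcal L\psi)\}^2=\{\Ex(v^\T\nabla\psi)\}^2\le v^\T(B+\Theta)^{-1}v\;\Ex(\mathcal L\psi)^2 .
\]
The functions $\mathcal L\psi$ are dense among the mean-zero functions in $L^2$ \citep{cfm2004}. Hence $\cov(\phi)\preceq(B+\Theta)^{-1}$. As $\varepsilon\to0$, we have $\cov(\phi)\to\Sigma$ and $r_j\to(1-|g_j|)/2\ge w_j/4$. Thus $\Sigma\preceq(B+\Theta_0)^{-1}$ with $\Theta_0=W^2/(64T)$. By \eqref{hess},
\[
H\succeq B-B(B+\Theta_0)^{-1}B=(B^{-1}+\Theta_0^{-1})^{-1}\succeq(TI+\Theta_0^{-1})^{-1},
\]
which implies \eqref{lower}.

Now put $h=x-x'$, $x_t=x'+th$ and $\mathcal B=\mathcal B_\Phi(x,x')$. Since $\Phi$ is convex with a $3\kappa$-Lipschitz gradient, for $0\le t\le1$ we have
\[
\|w(x_t)-w(x')\|^2\le4\|g(x_t)-g(x')\|^2\le24\kappa\mathcal B_\Phi(x_t,x')\le24\kappa\mathcal B .
\]
Combining this with \eqref{lower} gives
\[
\sum_jw_j(x')^2\min\{h_j^2,1\}\le2\sum_jw_j(x_t)^2h_j^2+48\kappa\mathcal B\le130T\,h^\T H(x_t)h+48\kappa\mathcal B .
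\]
Integrate against $2(1-t)\,dt$ on $[0,1]$. Since $\mathcal B=\int_0^1(1-t)h^\T H(x_t)h\,dt$ and $\kappa\le T$, this proves (b).
\end{proof}

The next lemma shows that the uncertain signs typically cover every direction in which $B_0$ is small.

\begin{lem}\label{lem:quad}
With probability at least $1-e^{-L}$ over $x$, we have $B_0+W\succeq I/T$.
\end{lem}

\begin{proof}
Let $G=(B+W)^{-1}$, so that $G\preceq TI$. The claim is equivalent to $G\preceq(T/2)I$, and we prove it by bounding $\Ex\tr G^L$.

Because $x$ has density $e^{-\Phi}$, we have $\Ex[g_jf]=\Ex[\partial_jf]$ for every bounded smooth $f$ with bounded gradient. Take $f=g_j(G^L)_{jj}$, and use $g_j^2=1-w_j$ and $H_{jj}+w_j=d_j$. Summing over $j$ gives
\[
\Ex\tr G^L=\Ex\sum_j\{d_j(G^L)_{jj}+g_j\partial_j(G^L)_{jj}\}.
\]
Since $\partial_jw_i=-2g_iH_{ij}$, we have, with $\circ$ denoting the entrywise product,
\[
\sum_jg_j\partial_j(G^L)_{jj}=2\sum_{l=1}^Lg^\T(H\circ G^l\circ G^{L+1-l})g\le2\sum_{l=1}^L\sum_jd_j(G^l)_{jj}(G^{L+1-l})_{jj}.
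\]
The inequality uses $H\preceq D$, the Schur product theorem and $|g_j|\le1$. The sequence $l\mapsto(G^l)_{jj}$ is log-convex, so $(G^l)_{jj}(G^{L+1-l})_{jj}\le G_{jj}(G^L)_{jj}$. Therefore
\begin{equation}\label{stein}
\Ex\tr G^L\le\Ex\sum_jd_j(1+2LG_{jj})(G^L)_{jj}.
\end{equation}

Let $a=(80\kappa L)^{1/2}$, and let $\mathcal G$ be the event that
\[
\Sigma_{jj}\le4e^4L^2\quad\text{and}\quad d_j\le a(w_j+1/T)\qquad\text{for all }j.
\]
We show that $\Pb(\mathcal G^c)\le2pe^{-4L}$. First, $\Ex\Sigma_{jj}^L\le\Ex\phi_j^{2L}\le(4L^2)^L$, so the first inequality fails with probability at most $e^{-4L}$ for each $j$. For the second, let
\[
\xi=(v^j)^\T\nabla U=(v^j)^\T s-(v^j)^\T B^{1/2}\epsilon .
\]
Unconditionally, $s$ has independent symmetric signs and is independent of $\epsilon$. By \eqref{vj}, $\xi$ is sub-Gaussian with variance proxy $4\kappa$, so the Cauchy--Schwarz inequality gives $\Ex[|\xi|1_{\{|\xi|>a\}}]\le3\sqrt\kappa\,e^{-5L}$. By \eqref{ibp} and the identity $\Ex_x|s_j-g_j|=w_j$,
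\[
d_j=\Ex_x[(s_j-g_j)\xi]\le aw_j+2\Ex_x[|\xi|1_{\{|\xi|>a\}}].
\]
By Markov's inequality, the last term exceeds $a/T$ with probability at most $Te^{-5L}\le e^{-4L}$.

On $\mathcal G$ we have $D\preceq a(B+W)$. This implies $\tr(DG^L)\le a\tr G^{L-1}$. With Lemma~\ref{lem:smooth}(a), it also implies $G\preceq(1+a)(B+D)^{-1}\preceq(1+a)\Sigma$. So on $\mathcal G$ the sum in \eqref{stein} is at most $b\tr G^{L-1}$, where
\[
b=a\{1+8e^4(1+a)L^3\}=O(\kappa L^4).
\]
Fix $C_1$ so that $T\ge4e^2b$. Off $\mathcal G$, the sum is at most $9\kappa pLT^{L+1}$. Applying $bt^{L-1}\le\{t^L+(2b)^L\}/2$ to the eigenvalues $t$ of $G$ and rearranging, we obtain
\[
\Ex\tr G^L\le p(2b)^L+36\kappa p^2LT^{L+1}e^{-4L}.
\]
Hence $G$ has an eigenvalue above $T/2$ with probability at most
\[
(2/T)^L\Ex\tr G^L\le pe^{-2L}+36\kappa p^2LT\,2^Le^{-4L}\le e^{-L}.\qedhere
\]
\end{proof}

Far from equilibrium, some coordinates may be displaced by very large amounts, and the Laplace prior penalizes these only linearly. We therefore need a form of Lemma~\ref{lem:quad} in which an arbitrary set of coordinates is left unconstrained. Given $\phi$, let
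\[
y\sim N_m(Z\phi,I),\qquad z\sim N_p(\phi,TI)
\]
be independent. From now on take $B=Z^\T Z+I/T$ and
\begin{equation}\label{xdef}
x=B^{-1}(Z^\T y+z/T).
\end{equation}
This statistic is sufficient for $\phi$, and $x\mid\phi\sim N_p(\phi,B^{-1})$. So the preceding notation applies with $B_0=Z^\T Z$. For $E\subseteq\{1,\dots,p\}$, let $Q_E$ be the orthogonal projection onto the orthogonal complement of the columns $Z_j$, $j\in E$.

\begin{lem}\label{lem:robust}
With probability at least $1-Cpe^{-L}$, for all $E$, all $b>0$, and all $h\in\reals^p$ with $|h_j|\le b$ for $j\notin E$,
\begin{equation}\label{robust}
\sum_{j\notin E}h_j^2\le2T\|Q_EZh\|^2+2T^2\sum_{j\notin E}w_j(x)^2h_j^2+C\kappa^2T^3Lb^2|E| .
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal W_E$ be the set of $w^*\in[0,1]^p$ such that $Z^\T Q_EZ+\diag(w^*)\succeq I/T$. It is compact and nonempty. Let $\delta_E(x)$ be the Euclidean distance from $w(x)$ to $\mathcal W_E$. We show that, with the stated probability,
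\begin{equation}\label{dist}
\delta_E(x)^2\le C\kappa^2TL|E|\qquad\text{for all }E.
\end{equation}
For the empty set this is Lemma~\ref{lem:quad}.

Fix a nonempty $E$ and consider the reduced data $(Q_Ey,z)$. Put
\[
B_E=Z^\T Q_EZ+I/T,\qquad x^E=B_E^{-1}(Z^\T Q_Ey+z/T),\qquad g^E=\Ex[s\mid x^E],
\]
and $w^E_j=1-(g_j^E)^2$. Lemma~\ref{lem:quad} with $B_0=Z^\T Q_EZ$ shows that $w^E\in\mathcal W_E$ with probability at least $1-e^{-L}$. A direct calculation shows that $x-x^E$ has mean zero and covariance $B_E^{-1}-B^{-1}$. This matrix has rank at most $|E|$ and norm at most $T$. Moreover, $g^E=\Ex[g(x)\mid x^E]$ is the best mean square predictor of $g(x)$ from $x^E$. As $g$ is $3\kappa$-Lipschitz,
\[
\Ex\|w(x)-w^E\|^2\le4\Ex\|g(x)-g^E\|^2\le4\Ex\|g(x)-g(x^E)\|^2\le36\kappa^2T|E| .
\]
Thus $\delta_E(x)\le12\kappa(T|E|)^{1/2}$ with probability at least $3/4-e^{-L}$.

We raise this probability by concentration. Let $\bar\phi$ be $\phi$ with its coordinates clipped to $[-L,L]$, and let $\bar x=\bar\phi+(x-\phi)$. Then $\Pb(\bar x\ne x)\le pe^{-L}$, so the median of $\delta_E(\bar x)$ is at most $12\kappa(T|E|)^{1/2}$. The increasing map $\psi$ from the standard normal law to the Laplace law is odd, and it satisfies $\psi(t)\ge t^2/2$ and $\psi'(t)\le1+t$ for $t\ge0$. After clipping, it is $(1+\sqrt{2L})$-Lipschitz. Since $B^{-1}\preceq TI$ and $L\le T$, the variable $\delta_E(\bar x)$ is a $C\kappa\sqrt T$-Lipschitz function of a standard normal vector. Gaussian concentration gives
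\[
\Pb\{\delta_E(\bar x)^2>C\kappa^2TL|E|\}\le e^{-2L|E|}.
\]
The sum of these probabilities over nonempty $E$ is $(1+e^{-2L})^p-1\le2pe^{-2L}$. The event $\{\bar x\neq x\}$ does not depend on $E$, so \eqref{dist} follows.

Finally, let $w^*\in\mathcal W_E$ be nearest to $w(x)$, and let $h^*$ be $h$ with its coordinates in $E$ set to zero. Then $Q_EZh^*=Q_EZh$, so
\[
\|h^*\|^2/T\le\|Q_EZh\|^2+\sum_{j\notin E}w_j^*h_j^2 .
\]
Using $w_j^*\le1/(2T)+T(w_j^*)^2/2$, we get $\|h^*\|^2\le2T\|Q_EZh\|^2+T^2\sum_{j\notin E}(w_j^*)^2h_j^2$. Now $(w_j^*)^2\le2w_j^2+2(w_j^*-w_j)^2$ and \eqref{dist} give \eqref{robust}.
\end{proof}

\section{The transport--entropy inequality}\label{sec:transport}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
\emph{The set of responses.} Let $(\phi,y,z)$ be as in Lemma~\ref{lem:robust}, and let $u=y/\|y\|$. Let $\Omega$ be the set of $(\phi,y,z)$ for which the conclusion of that lemma holds and
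\begin{equation}\label{omega}
\|\phi\|_\infty\le L,\qquad y^\T(I+ZZ^\T)^{-1}y\le10mL^2 .
\end{equation}
Given the prior scales $\tau$, we have $y\sim N_m(0,M_\tau)$. If $\max_j\tau_j\le2L$, then $(I+ZZ^\T)^{-1}\preceq2LM_\tau^{-1}$. Also $\Pb(\tau_j>2L)=\Pb(|\phi_j|>L)=e^{-L}$ and $\Pb(\chi_m^2>2m+3L)\le e^{-L}$. Hence $\Pb(\Omega^c)\le Cpe^{-L}$.

Let $N(\phi)=\sum_j(|\phi_j|-L)_+$, so that $\Ex e^{N(\phi)/2}=(1+e^{-L})^p$. Define
\[
\eta(u)=\Ex\left[(2pL+2\|\phi\|^2)1_{\Omega^c}+e^{N(\phi)/2}-1\;\middle|\;u\right].
\]
By the Cauchy--Schwarz inequality, $\Ex\eta(u)\le Cp^{3/2}Le^{-L/2}\le e^{-2L/5}$. Thus $\eta(u)\le e^{-L/5}$ with probability at least $1-e^{-L/5}$. Fix such a $u$. This choice does not depend on $\nu$.

\emph{The coupling.} Extend both $\nu$ and $\pi$ to laws of $(\rho,z,\phi)$ by drawing $z\sim N_p(\phi,TI)$. This leaves their divergence unchanged. The extension of $\pi$ is log-concave, and it is the conditional law of $(\|y\|,z,\phi)$ given $u$. Let $(\rho,z,\phi)$ and $(\rho',z',\phi')$ be the triangular coupling of the extensions of $\nu$ and $\pi$, with the coordinates in this order. The claim about $\nu_t$ follows from Lemma~\ref{lem:kr}(b) by taking marginals. It remains to bound the cost.

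Put $y=\rho u$ and $y'=\rho'u$, and define $x$ and $x'$ by \eqref{xdef}. Let $h=x-x'$ and $\theta=\rho/\rho'-1$, so that $y-y'=\theta y'$. Completing the square shows that, up to a constant, the negative log density of the $(\rho,z)$-marginal of the extension of $\pi$ is
\[
\Phi(x)+\frac12\|y-Zx\|^2+\frac1{2T}\|z-x\|^2-(m-1)\log\rho .
\]
Here $x$ and $y$ are linear in $(\rho,z)$. Lemma~\ref{lem:kr}(b), applied to this marginal, gives $\Ex\mathcal B_1\le\KL(\nu,\pi)$ for
\[
\mathcal B_1=\mathcal B_\Phi(x,x')+\frac12\|\theta y'-Zh\|^2+\frac1{2T}\|z-z'-h\|^2+(m-1)\{\theta-\log(1+\theta)\}.
\]
The last term is at least $(m/8)\min\{\theta^2,1\}$, because $m\ge2$. The negative log density of the full extension is a convex function plus $\|z-\phi\|^2/(2T)$. So the same lemma gives $\Ex\mathcal B_2\le\KL(\nu,\pi)$ for
\[
\mathcal B_2=\|(z-z')-(\phi-\phi')\|^2/(2T).
\]
The variational formula for relative entropy gives
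\[
\Ex N(\phi)\le2\KL(\nu,\pi)+2\log\Ex e^{N(\phi')/2}\le2\KL(\nu,\pi)+2\eta(u).
\]
Therefore $\mathcal D=\mathcal B_1+\mathcal B_2+N(\phi)$ satisfies
\begin{equation}\label{ED}
\Ex\mathcal D\le4\KL(\nu,\pi)+2\eta(u).
\end{equation}

\emph{A pointwise bound.} Suppose that $(\phi',y',z')\in\Omega$. We construct a vector $\tilde h$ and a set $E_0$ such that
\begin{equation}\label{htilde}
\|\tilde h-h\|^2+\|Q_{E_0}Z\tilde h\|^2+L^2|E_0|\le CL^2\mathcal D .
\end{equation}
If $\theta>1$, then $m\le8\mathcal D$. In this case take $\tilde h=h$, and let $E_0$ index at most $m$ columns that span the column space of $Z$, so that $Q_{E_0}Z=0$. If $\theta\le1$, then $m\theta^2\le8\mathcal D$. By \eqref{omega}, the ridge estimate $v=Z^\T(I+ZZ^\T)^{-1}y'$ satisfies $\|v\|^2+\|y'-Zv\|^2\le10mL^2$. In this case take $\tilde h=h-\theta v$ and $E_0=\emptyset$. Then \eqref{htilde} follows from
\[
Z\tilde h=(Zh-\theta y')+\theta(y'-Zv).
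\]

By the definitions of $\mathcal B_1$ and $\mathcal B_2$, we have $\|h-(\phi-\phi')\|^2\le4T\mathcal D$. Since $L^2\le T$, \eqref{htilde} and Lemma~\ref{lem:smooth}(b) give
\begin{equation}\label{close}
\|\tilde h-(\phi-\phi')\|^2\le CT\mathcal D,\qquad\sum_jw_j(x')^2\min\{\tilde h_j^2,1\}\le CT\mathcal D .
\end{equation}
Let $E=E_0\cup\{j:|\tilde h_j|>4L\}$. Because $\|\phi'\|_\infty\le L$, the inequality $|\tilde h_j|>4L$ forces either $|\tilde h_j-(\phi_j-\phi_j')|>L$ or $|\phi_j|>2L$. Hence
\[
L^2|E|\le L^2|E_0|+\|\tilde h-(\phi-\phi')\|^2+LN(\phi)\le CT\mathcal D .
\]
Apply \eqref{robust} at $x'$ to $\tilde h$, with $b=4L$. We have $\|Q_EZ\tilde h\|\le\|Q_{E_0}Z\tilde h\|$, and $\tilde h_j^2\le16L^2\min\{\tilde h_j^2,1\}$ for $j\notin E$. This gives
\[
\sum_{j\notin E}\tilde h_j^2\le C(TL^2+T^3L^2+\kappa^2T^4L)\mathcal D\le C\kappa^2T^4L\,\mathcal D .
\]
By \eqref{close}, the same bound holds for $\sum_{j\notin E}(\phi_j-\phi_j')^2$. For $j\in E$ we use the inequality
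\begin{equation}\label{crude}
\frac{(\phi_j-\phi_j')^2}{\max\{1,|\phi_j|\}}\le2|\phi_j|+2(\phi_j')^2\le2L+2(|\phi_j|-L)_++2(\phi_j')^2,
\end{equation}
which always holds. These coordinates contribute at most $4L^2|E|+2N(\phi)\le CT\mathcal D$. Thus $c(\phi,\phi')\le C\kappa^2T^4L\,\mathcal D$ on $\Omega$.

Off $\Omega$, \eqref{crude} gives $c(\phi,\phi')\le2\mathcal D+2pL+2\|\phi'\|^2$. Taking expectations, we conclude that
\[
\Ex\,c(\phi,\phi')\le C\kappa^2T^4L\,\Ex\mathcal D+\eta(u).
\]
Since $T=C_1\kappa L^4$, the lemma follows from \eqref{ED}.
\end{proof}

\section{Remaining proofs}\label{sec:rest}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
(a) The left side of \eqref{redundant} is always at most $n/\lambda^2$.

(b) Let $M=\lambda^2I+XX^\T$. The matrix $M^{-1/2}(\lambda^2I+X_RX_R^\T)M^{-1/2}$ has mean at least $I/2$. After its deterministic part is divided into small pieces, it is a sum of independent positive semidefinite matrices of norm at most $\varepsilon=1/(32L)$. By the matrix Chernoff inequality \citep{tropp2012}, its least eigenvalue is below $1/4$ with probability at most $ne^{-1/(16\varepsilon)}\le e^{-L}$. Otherwise the left side of \eqref{redundant} is at most $4\varepsilon\le2$.

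(c) In an orthonormal basis of the complement of $1_n$, the centered matrix $G$ has $m$ independent $N_p(0,\Gamma)$ rows. Since $\kappa=400/\gamma\ge8$, Hoeffding's inequality gives $|R|\ge3p/4$ except with probability $e^{-p/32}$. The least singular value of an $m\times r$ standard Gaussian matrix, for $r\ge m$, is at least $\sqrt r-\sqrt m-t$ except with probability $e^{-t^2/2}$ \citep{davidson2001}. Take $t=\sqrt p/20$. Given $|R|\ge3p/4$, we get $G_RG_R^\T\succeq(\gamma p/100)I$ except with probability $e^{-p/800}$. Also $\max_j\|G_j\|^2\le4p$ except with probability $pe^{-p/2}$.

On these events $X_RX_R^\T\succeq(n\gamma/400)I$ on $\reals^m$, so \eqref{redundant} holds for all $\lambda$. The joint probability of failure over $(G,R)$ is at most $Ce^{-p/800}$. Markov's inequality, applied to the conditional probability of failure given $G$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
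Let $\hat\phi=A_\tau^{-1}Z^\T u$. Then
\[
u^\T M_\tau^{-1}u=\|u-Z\hat\phi\|^2+\hat\phi^\T D_\tau^{-1}\hat\phi\ge\|\hat\phi\|^2/\|\tau\|_1 .
\]
Also $\tr A_\tau^{-1}\le\|\tau\|_1$. By \eqref{sampler}, the next iterate $\phi^+$ satisfies $\Ex[\|\phi^+\|^2\mid\tau]\le n\|\tau\|_1$. Moreover,
\[
a:=\Ex\|\tau\|_1=\|\phi\|_1+p\le\{2p(\|\phi\|^2+p)\}^{1/2}.
\]
Hence $\Ex\|\phi^+\|^2+p\le2n\{p(\|\phi\|^2+p)\}^{1/2}$, which is the inequality $PV\le V^{1/2}$.

By data processing, $\KL\{P(\zeta,\cdot),\pi\}$ is at most the divergence of the law of $\tau$ given $\phi$ from the posterior of $\tau$. That posterior is proportional to the prior times
\begin{equation}\label{taulik}
\ell(\tau)=(\det M_\tau)^{-1/2}(u^\T M_\tau^{-1}u)^{-m/2}.
\end{equation}
Since $I\preceq M_\tau\preceq(1+n\|\tau\|_1/\lambda^2)I$, we have $|\log\ell(\tau)|\le(m/2)\log(1+n\|\tau\|_1/\lambda^2)$. Under the prior, the $m$th moment of $\|\tau\|_1\sim\chi^2_{2p}$ is at most $\{2(p+m)\}^m$, which bounds the prior mean of $\ell$. The density of $\tau_j$ given $\phi$, relative to its prior, is at most $\tau_j^{-1/2}e^{|\phi_j|}$, and $\Ex\log\tau_j\ge\Ex\log\chi_1^2>-2$. Altogether,
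\[
\KL\{P(\zeta,\cdot),\pi\}\le a+\frac m2\log\left(1+\frac{na}{\lambda^2}\right)+\frac m2\log\left\{1+\frac{2n(p+m)}{\lambda^2}\right\}\le Cn^2a\log(e+1/\lambda).
\]
Since $a\le3npV^{1/2}$, the right side is at most $e^LV^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(a) Choose a unit vector $v$ with $Zv=0$, and let $\underline\phi=\min\{|\phi_j|:v_j\ne0\}$. Suppose that $\underline\phi\ge r\ge1$. By Chebyshev's inequality, $\tau_j\ge r/2$ on the support of $v$ except with probability $12p/r$. In that case
\[
A_\tau^{-1}\succeq vv^\T/(v^\T A_\tau v)\succeq(r/2)vv^\T .
\]
Bounding the normal densities of the new coordinates shows that the next value of $\underline\phi$ is below $r^{1/4}$ with probability at most $C_vr^{-1/4}$, where $C_v$ depends only on $v$.

Fix $r\ge2$ so large that $2C_v/r\le1/4$ and $\pi(\underline\phi\ge r)\le1/4$, and start from $\phi=r^{4^k}1_p$. After $k$ iterations, $\underline\phi<r$ has probability at most $C_v\sum_{i\ge0}r^{-4^i}\le1/4$. The total variation distance is therefore at least $1/2$, while $k_0=2k+O(1)$.

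(b) Redundancy follows from Lemma~\ref{lem:design}(a). Let $s=\tau_1+\tau_2$. Here \eqref{taulik} equals $(1+s)^{(m-1)/2}$. So under the posterior, $\tau_1-\tau_2$ is uniform on $(-s,s)$ given $s$. The density of $1+s$ is proportional to the $\chi^2_{m+3}$ density times the nondecreasing function $t\mapsto(1-1/t)_+$, and hence $\Ex s\ge n+1$. The $\tau$-chain has the same spectral gap as $P$. Testing it with $\tau_1-\tau_2$ bounds this gap by
\[
\frac{\Ex\var(\tau_1-\tau_2\mid\phi)}{\var(\tau_1-\tau_2)}=\frac{\Ex s+2}{\Ex s^2/3}\le\frac{3(n+3)}{(n+1)^2}\le\frac6n .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Altschuler and Chewi(2023)]{altschuler2023}
Altschuler, J.~M. and Chewi, S. (2023). Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.

\bibitem[Ascolani et~al.(2024)]{alz2024}
Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

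\bibitem[Ascolani and Zanella(2026)]{az2026}
Ascolani, F. and Zanella, G. (2026). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. \emph{J. Mach. Learn. Res.} \textbf{27}(127) 1--42.

\bibitem[Barthe and Klartag(2019)]{barthe2019}
Barthe, F. and Klartag, B. (2019). Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823.

\bibitem[Bogachev et~al.(2005)]{bogachev2005}
Bogachev, V.~I., Kolesnikov, A.~V. and Medvedev, K.~V. (2005). Triangular transformations of measures. \emph{Sb. Math.} \textbf{196} 309--335.

\bibitem[Caffarelli(2000)]{caffarelli2000}
Caffarelli, L.~A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} \textbf{214} 547--563.

\bibitem[Cordero-Erausquin(2002)]{cordero2002}
Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} \textbf{161} 257--269.

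\bibitem[Cordero-Erausquin et~al.(2004)]{cfm2004}
Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} \textbf{214} 410--427.

\bibitem[Cui and Qin(2025)]{cui2025}
Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.

\bibitem[Eldan(2013)]{eldan2013}
Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} \textbf{23} 532--569.

\bibitem[Helffer(1998)]{helffer1998}
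Helffer, B. (1998). Remarks on decay of correlations and Witten Laplacians, Brascamp--Lieb inequalities and semiclassical limit. \emph{J. Funct. Anal.} \textbf{155} 571--586.

\bibitem[Khare and Hobert(2013)]{khare2013}
Khare, K. and Hobert, J.~P. (2013). Geometric ergodicity of the Bayesian lasso. \emph{Electron. J. Stat.} \textbf{7} 2150--2163.

\bibitem[Lee and Zhang(2024)]{lee2024}
Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

\bibitem[McCann(1997)]{mccann1997}
McCann, R.~J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} \textbf{128} 153--179.

\bibitem[Park and Casella(2008)]{park2008}
Park, T. and Casella, G. (2008). The Bayesian lasso. \emph{J. Amer. Statist. Assoc.} \textbf{103} 681--686.

\bibitem[Pisier(1986)]{pisier1986}
Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. \textbf{1206} 167--241. Springer.

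\bibitem[Rajaratnam and Sparks(2015)]{rs2015}
Rajaratnam, B. and Sparks, D. (2015). MCMC-based inference in the era of big data: A fundamental analysis of the convergence complexity of high-dimensional chains. arXiv:1508.00947.

\bibitem[Rajaratnam et~al.(2015)]{rskz2015}
Rajaratnam, B., Sparks, D., Khare, K. and Zhang, L. (2015). Scalable Bayesian shrinkage and uncertainty quantification for high-dimensional regression. arXiv:1509.03697.

\bibitem[Talagrand(1996)]{talagrand1996}
Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} \textbf{6} 587--600.

\bibitem[Tibshirani(1996)]{tibshirani1996}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{58} 267--288.

\bibitem[Tropp(2012)]{tropp2012}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12} 389--434.

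\end{thebibliography}

\end{document}
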